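\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\allowdisplaybreaks
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Pf}{P_{\mathrm{f}}}
\newcommand{\GRA}{\mathrm{GRA}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mZ}{\mathcal{Z}}

\begin{document}
\mainmatter
\title{Interactive Authentication with Partially Known Key,\\
  Optimal up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interactive Authentication with Partially Known Key}
\institute{}
\maketitle

\begin{abstract}
  Information-theoretically secure authentication must often use a key
  about which the adversary knows something. Abidin and Larsson proved
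  that Wegman-Carter authentication with failure probability $\epsilon$
  is $(\epsilon+\epsilon')$-secure in the Universal Composability (UC)
  framework when the key has trace distance $\epsilon'$ to the uniform.
  That bound is sharp for the Wegman-Carter scheme, but other schemes
  can do exponentially better. We determine the best possible error for
  one message, up to a polynomial factor, for every key distribution and
  all finite-dimensional quantum side information $E$. The answer is
  $\kappa=2^{-H_2(K|E)/2}$, where $H_2$ is the conditional collision
  entropy of the key $K$. We give an explicit interactive scheme, using
  classical communication and private randomness, that is
  $\Gamma\kappa$-UC-secure, where $\Gamma$ is bounded by a polynomial (of
  large degree) in the lengths of the key and the message. The scheme
  does not depend on what, or how much, the adversary knows. With an
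  $n$-bit key it also satisfies the bound $\epsilon+\epsilon'$, for
  $\epsilon=\Gamma2^{-n/2}$. Conversely, every scheme that uses classical
  communication and always accepts an undisturbed transmission has error
  at least $\kappa$, even if it is designed for the given key and side
  information.
\end{abstract}

\section{Introduction}

Two users who share a secret key, Alice and Bob, can protect a message
against an adversary Eve who controls their channel and has unlimited
computing power. The standard method is Wegman-Carter authentication
(WCA) \cite{WC}. The key selects a function from an $\epsilon$-Almost
Strongly Universal$_2$ family, and the value of this function on the
message is sent along as a tag. If the key is perfect, a forgery succeeds
with probability at most $\epsilon$. Quantum Key Distribution (QKD)
depends on information-theoretically secure (ITS) authentication of this
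kind.

Real keys, including those that QKD produces, are not perfect. Their
quality is usually reported as a trace distance $\epsilon'$ to the
uniform. This number says how well Eve can tell the key from a perfect
one, which is not the same as how well she can forge. A single leaked bit
gives $\epsilon'=1/2$, however long the key is.

This paper asks for the smallest forgery probability that a given
partially known key allows. Since Alice and Bob seldom know what has
leaked, we also ask whether a single scheme can reach this probability
for all keys at once. We determine the probability and construct such a
scheme, in both cases up to a factor polynomial in the lengths of the key
and the message.

\subsection*{Related work, and contribution of this paper}

Cederl\"of and Larsson \cite{CL} studied attacks on WCA with partially
known key. The bound $\epsilon+\epsilon'$ in the Universal Composability
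(UC) framework \cite{Canetti} follows by composition from the work of
Portmann \cite{Portmann}. It is the main theorem of Abidin and Larsson
\cite{AL}, who proved it directly.

Keys that are far from uniform have mostly been studied through their
min-entropy $H_{\min}$. No non-interactive scheme works for all $n$-bit
keys with $H_{\min}=n/2$ \cite{DS,DW}, but Renner and Wolf \cite{RW}
showed that interaction removes this barrier. Later protocols reduce the
number of rounds \cite{DW} and the entropy loss \cite{CKOR}. Li \cite{Li}
obtains explicit two-round key agreement, and hence authentication, with
error $2^{-\Omega(H_{\min})}$ against classical side information. Quantum
side information is treated in \cite{ACLV} for $H_{\min}$ above $n/2$,
and in \cite{BJK} for $H_{\min}$ of order $\log^7(n/\epsilon)$. As for
lower bounds, Naor, Segev and Smith \cite{NSS} proved that an interactive
scheme with error $\epsilon$ needs a key of Shannon entropy
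$2\log(1/\epsilon)-O(1)$. Shikata \cite{Shikata} gave bounds in terms of
R\'enyi entropy for non-interactive codes.

We show that the relevant quantity is $\kappa=2^{-H_2(K|E)/2}$. In the
setting of \cite{AL}, where Eve's knowledge is a distribution $P_K$, this
is simply $\kappa=(\sum_kP_K(k)^2)^{1/2}$. For $n$-bit keys and one
$\mu$-bit message, we construct an interactive scheme with private
randomness whose UC error is at most
\begin{equation}\label{eq:intro}
  \min\big\{\Gamma\kappa,\ \epsilon+\epsilon'\big\},\qquad
  \text{where }\epsilon=\Gamma2^{-n/2}\text{ and }\Gamma=(2n\mu)^{O(1)},
\end{equation}
also against quantum side information. We then prove that no scheme with
classical communication that always accepts undisturbed transmissions has
error below $\kappa$. For such schemes, collision entropy
$2\log(1/\delta)$ is therefore necessary for error $\delta$, and
$2\log(1/\delta)+O(\log(2n\mu))$ is sufficient.

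Since $H_2\ge H_{\min}$, the upper bound gives the optimal constant $1/2$
in the exponent $\Omega(H_{\min})$. The lower bound replaces the Shannon
entropy in \cite{NSS} by the smaller $H_2$, has no additive loss, and
allows quantum side information. To our knowledge, no earlier scheme was
shown to be optimal within a polynomial factor for every key. The gain
has a price: our scheme exchanges $O(n\log(2n\mu))$ messages, and the
exponent in $\Gamma$ is in the hundreds, so the improvement is
asymptotic. Some change of scheme is unavoidable, because WCA reaches
$\epsilon+\epsilon'$.

Several ideas are borrowed. Alternating challenges and responses are from
\cite{RW}. Hashing to a short label follows the advice generators of
\cite{CGL}. Encoding a label in the schedule or in the lengths of
messages goes back to Dolev, Dwork and Naor \cite{DDN} and Pass
\cite{Pass}. The moment estimate in Theorem~\ref{thm:seed} is in the
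style of Raz \cite{Raz}. The lower bound combines impersonation and
key-guessing attacks, as in \cite{NSS}, by adapting Kitaev's duality
argument for coin flipping (see \cite{ABDR}).

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:prob}
contains the probability estimates that we need. The scheme, its ITS
bound and the matching lower bound are in Section~\ref{sec:its}.
Section~\ref{sec:uc} proves the main theorem on indistinguishability, and
Section~\ref{sec:conclusions} sums up.

\section{Background}\label{sec:background}

We begin with the description of Eve's knowledge. Keys lie in $\{0,1\}^n$
and messages in $\{0,1\}^\mu$, with $n,\mu\ge1$. Logarithms are binary,
Hilbert spaces are finite-dimensional, and $\|\cdot\|_1$ and
$\|\cdot\|_2$ are the trace and Hilbert-Schmidt norms.

\begin{definition}[Key state]
  A \emph{key state} is a family $\rho=(\rho_k)_{k\in\{0,1\}^n}$ of
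  positive semidefinite operators on Eve's system $E$, with
  $\sum_k\Tr\rho_k=1$. We put $\rho_E=\sum_k\rho_k$ and take $E$ to be
  its support. The key is \emph{$\epsilon'$-perfect} if
  $\frac12\sum_k\|\rho_k-2^{-n}\rho_E\|_1\le\epsilon'$, and
  \emph{perfect} if this holds with $\epsilon'=0$.
\end{definition}
Here $\rho_k$ is the probability of $k$ times Eve's state given $k$. A
one-dimensional $E$ gives $\rho_k=P_K(k)$, the case treated in \cite{AL}.

\begin{definition}[Collision entropy, cf.\ \cite{Renner,MDSFT}]
  For an invertible density operator $\sigma$ on $E$, let
  \begin{equation}
    c(\sigma)=\Big(\sum_k\big\|\sigma^{-1/4}\rho_k\sigma^{-1/4}
    \big\|_2^2\Big)^{1/2}.
  \end{equation}
  Then $\kappa(\rho)=2^{-H_2(K|E)/2}=\inf_\sigma c(\sigma)$.
\end{definition}
If $\rho_k\le\lambda\sigma$ for all $k$, then $c(\sigma)^2\le\lambda$.
This shows that $H_2\ge H_{\min}$, that $c(\rho_E)\le1$, and that a
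perfect key has $\kappa\le2^{-n/2}$.

\begin{definition}[Scheme and forgery]\label{def:scheme}
  A \emph{scheme} $\Pi$ is a protocol in which Alice, holding the key and
  a message $m$, and Bob, holding the key, exchange a bounded number of
  classical messages from finite alphabets in a fixed order. Both may use
  private randomness. Bob outputs a message or $\bot$, and he always
  outputs $m$ if the channel is undisturbed.

  In an attack, Eve holds $E$ and faces one run of each party. She
  chooses Alice's message at any time, and may read, delay, replace and
  insert transmissions. A \emph{forgery} occurs if Bob outputs a message
  that has not been given to Alice. The supremum of its probability over
  all attacks is denoted $\Pf(\Pi,\rho)$.
\end{definition}
This covers both impersonation and substitution.

The proofs also use families that are not normalized. We say that a
family $(\rho_k)$ of positive semidefinite operators has \emph{type}
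$(\alpha,\gamma)$ if $\sum_k\Tr\rho_k=\alpha$ and there is an operator
$Q$ with $\Tr Q=\gamma$ and $\rho_k\le Q$ for all $k$. Note that
$\alpha\le2^n\gamma$.

Apart from semidefinite programming duality, we need two known results.
The first is the leftover hash lemma \cite[Sect.~5.5]{Renner}: if
$(\rho_k)$ has type $(\alpha,\gamma)$, $h$ is a uniformly random binary
$w\times n$ matrix and $W=2^w$, then
\begin{equation}\label{eq:lhl}
  \Ex_h\sum_{\xi\in\{0,1\}^w}\Big\|\sum_{k:\,hk=\xi}\rho_k
  -\frac{\rho_E}{W}\Big\|_1\le\sqrt{W\alpha\gamma}.
\end{equation}
The second is the Powers-St{\o}rmer inequality \cite{PS}:
$\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\ge0$.

\section{Probabilities of events with non-uniform underlying key}
\label{sec:prob}

Our first aim is to turn bounds in terms of the type into bounds in terms
of $\kappa$. For this we split a key state into a flat part and a part of
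small weight.

\begin{lemma}\label{lem:split}
  Let $\rho$ be a key state, $\sigma$ an invertible density operator and
  $c=c(\sigma)$. For every $\lambda>0$ one can write
  $\rho_k^{1/2}=X_k+Y_k$, where
  \begin{equation}
    X_kX_k^\dagger\le\lambda\sigma\quad\text{for all }k,\qquad
    \sum_k\|Y_k\|_2^2\le\frac{c^2}{4\lambda}.
  \end{equation}
  Moreover, $c\ge2^{-n/2}$.
\end{lemma}
\begin{proof}
  Let $c_k=\|\sigma^{-1/4}\rho_k\sigma^{-1/4}\|_2$. For a projector $P$,
  the Cauchy-Schwarz inequality gives
  \begin{equation}
    \Tr P\rho_k\le c_k\|\sigma^{1/4}P\sigma^{1/4}\|_2
    \le c_k\sqrt{\Tr P\sigma}.
  \end{equation}
  Taking $P=I$ we get $1\le\sum_kc_k\le2^{n/2}c$. Next, let $\Delta_k$ be
  the positive part of $\rho_k-\lambda\sigma$, and let $P$ project onto
  its support. Then
  $\Tr\Delta_k\le\max_{q\ge0}(c_k\sqrt q-\lambda q)=c_k^2/(4\lambda)$.
  Put $C_k=\lambda\sigma+\Delta_k\ge\rho_k$ and
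  \[
    X_k=\lambda\sigma C_k^{-1}\rho_k^{1/2},\qquad
    Y_k=\Delta_kC_k^{-1}\rho_k^{1/2}.
  \]
  If $0\le A\le C_k$, then
  $AC_k^{-1}\rho_kC_k^{-1}A\le AC_k^{-1}A\le A$. Hence
  $X_kX_k^\dagger\le\lambda\sigma$ and $Y_kY_k^\dagger\le\Delta_k$.\qed
\end{proof}

Applying the lemma at all scales gives the desired conversion.

\begin{theorem}\label{thm:scales}
  Let $V_k\ge0$ and $f(\rho)=\sum_k\Tr V_k\rho_k$. Suppose that
  $f\le\Gamma_0\sqrt{\alpha\gamma}$ on every family of type
  $(\alpha,\gamma)$, for all $\alpha$ and $\gamma$. Then every key state
  satisfies
  \begin{equation}
    f(\rho)\le3(n+2)^2\,\Gamma_0\,\kappa(\rho).
  \end{equation}
\end{theorem}
\begin{proof}
  Fix $\sigma$ with $c=c(\sigma)\le1$. Let $X^j_k$ and $Y^j_k$ be given
  by Lemma~\ref{lem:split} for $\lambda=2^{-j}$, $0\le j\le n$. Then
  \begin{equation}\label{eq:pieces}
    \rho_k^{1/2}=Y^0_k+\sum_{j=1}^nU^j_k+X^n_k,\qquad
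    U^j_k=X^{j-1}_k-X^j_k=Y^j_k-Y^{j-1}_k.
  \end{equation}
  We claim that for each of these $n+2$ pieces $Z$, the family
  $(Z_kZ_k^\dagger)$ has a type with $\sqrt{\alpha\gamma}\le3c$. For
  $Y^0$ we can take $\gamma=\alpha\le c^2/4$. For $X^n$ we have
  $\gamma=2^{-n}\le c^2$ and $\alpha\le1$. For $U^j$, the first
  expression in \eqref{eq:pieces} gives
  $U^j_kU^{j\dagger}_k\le2(2^{1-j}+2^{-j})\sigma$, so that
  $\gamma=6\cdot2^{-j}$, and the second gives
  $\alpha\le\frac342^jc^2$. This proves the claim.

  The map $Z\mapsto(\sum_k\Tr V_kZ_kZ_k^\dagger)^{1/2}$ is a seminorm, so
  $\sqrt{f(\rho)}\le(n+2)\sqrt{3\Gamma_0c}$. It remains to take the
  infimum over $\sigma$.\qed
\end{proof}

We next describe the one-bit hash functions from which tags will be
built. Let $W=2^w$, and identify $\{0,1\}^w$ with $\GF(W)$. A \emph{seed
of size $p$} is a pair $x=(h,y)$ of a binary $w\times n$ matrix $h$ and a
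polynomial $y$ over $\GF(W)$, given by $p$ coefficients. It has $(n+p)w$
bits. We put
\begin{equation}
  G(k,x)=\text{the first bit of }y(hk).
\end{equation}
The next theorem says that Eve, having seen $x$, cannot correlate
$G(K,x)$ with any function of the key that she specifies by a string much
shorter than $x$.

\begin{theorem}\label{thm:seed}
  Let $p\ge2$ be even, $0<\eta\le1$ and $W\ge p^2/\eta^4$. Let $x$ be a
  uniform seed of size $p$, and let $(\rho_k)$ have type
  $(\alpha,\gamma)$. Let $\mU$ be a set with $|\mU|\le W^{p/4}$, let
  $\varphi(k,u)\in[-1,1]$ for $u\in\mU$, and let the operators
  $B^x_u\ge0$ satisfy $\sum_uB^x_u\le\theta I$ for every $x$. Then
  \begin{equation}\label{eq:seed}
    \Big|\Ex_x\sum_{k,u}(-1)^{G(k,x)}\varphi(k,u)\Tr B^x_u\rho_k\Big|
    \le\theta\,(4\eta\alpha+W^2\gamma).
  \end{equation}
\end{theorem}
\begin{proof}
  By scaling, assume $\theta=1$. Fix $h$ and put
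  $\tau_\xi=\sum_{hk=\xi}\rho_k$. The operator
  $\sum_{hk=\xi}\varphi(k,u)\rho_k$ lies between $-\tau_\xi$ and
  $\tau_\xi$. It therefore equals
  $\tau_\xi^{1/2}A_{\xi,u}\tau_\xi^{1/2}$ for a Hermitian $A_{\xi,u}$ of
  norm at most one, which does not depend on $y$. Let $g_y(\xi)=\pm1$ be
  the sign given by the first bit of $y(\xi)$. These signs are uniform
  and $p$-wise independent.

  Regard operators as vectors with the Hilbert-Schmidt inner product, so
  that the map $X\mapsto BXA$ is $B\otimes A^T$. The sum in
  \eqref{eq:seed} is
  \begin{equation}\label{eq:hs}
    \sum_\xi g_y(\xi)\big\langle\tau_\xi^{1/2},T_\xi\,\tau_\xi^{1/2}
    \big\rangle,\qquad T_\xi=\sum_uB^x_u\otimes A_{\xi,u}^T,
  \end{equation}
  and $-I\le T_\xi\le I$. We replace each $\tau_\xi$ in \eqref{eq:hs} by
  $\rho_E/W$. By Cauchy-Schwarz and Powers-St{\o}rmer, the value changes
  by at most
  \[
    \sum_\xi\big\|\tau_\xi^{1/2}-(\rho_E/W)^{1/2}\big\|_2
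    \Big(\sqrt{\Tr\tau_\xi}+\sqrt{\alpha/W}\Big)
    \le2\Big(\alpha\sum_\xi\|\tau_\xi-\rho_E/W\|_1\Big)^{1/2}.
  \]
  By \eqref{eq:lhl}, concavity and the inequality of arithmetic and
  geometric means, the average of this over $h$ is at most
  \begin{equation}\label{eq:replace}
    2\alpha^{3/4}(W\gamma)^{1/4}
    \le\tfrac32\eta\alpha+\frac{W\gamma}{2\eta^3}
    \le2\eta\alpha+W^2\gamma.
  \end{equation}

  After the replacement, \eqref{eq:hs} equals
  $\sum_u\langle\psi,(B^x_u\otimes X_u)\psi\rangle$, where
  $\psi=\rho_E^{1/2}$ has squared norm $\alpha$ and
  $X_u=W^{-1}\sum_\xi g_y(\xi)A_{\xi,u}^T$. Every real $r$ satisfies
  $|r|\le\eta+\eta^{1-p}r^p$, and $0\le B^x_u\le I$. Thus
  \[
    \pm\sum_uB^x_u\otimes X_u\le\eta I+\eta^{1-p}\sum_uI\otimes X_u^p.
  \]
  When $X_u^p$ is expanded and averaged over $y$, a tuple
  $(\xi_1,\dots,\xi_p)$ contributes only if each of its entries occurs an
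  even number of times. There are at most
  $(p-1)!!\,W^{p/2}\le(pW)^{p/2}$ such tuples, so $\Ex_yX_u^p$ has norm
  at most $(p/W)^{p/2}$. The average of the replaced sum is therefore, in
  absolute value, at most
  \[
    \eta\alpha\Big(1+|\mU|\Big(\frac{p}{W\eta^2}\Big)^{p/2}\Big)
    \le2\eta\alpha,
  \]
  because $p/(W\eta^2)\le W^{-1/2}$. Adding \eqref{eq:replace} finishes
  the proof.\qed
\end{proof}

\section{Information-theoretic security with arbitrary partial knowledge}
\label{sec:its}

An example shows how much there is to gain. Let $n$ be even and
$\mu=n/2$, and use WCA with the Strongly Universal$_2$ family
$f_k(m)=k_1m+k_2$ over $\GF(2^{n/2})$, for which $\epsilon=2^{-n/2}$. Fix
a message-tag pair $(m_0,t_0)$. With probability $q$, let the key be
uniform among the $2^{n/2}$ keys with $f_k(m_0)=t_0$, and otherwise let
it be uniform among all keys. The trace distance to the uniform is
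$\epsilon'=q(1-\epsilon)$, and
\begin{equation}\label{eq:example}
  \Pr\{f_K(m_0)=t_0\}=\epsilon+\epsilon',\qquad\text{while}\qquad
  \kappa\le2^{-n/2}+q\,2^{-n/4}.
\end{equation}
So the bound of \cite{AL} is reached. For constant $q$, WCA is broken
with constant probability although $\kappa$ is exponentially small.

A long tag can also fail for a different reason: it may reveal all that
Eve did not yet know about the key. We therefore release tags one bit at
a time, in alternating directions, so that Eve must supply a correct bit
to obtain the next one. We call this \emph{gradual-release
authentication} (GRA). Its parameters are
\begin{equation}\label{eq:param}
  \begin{gathered}
    D=n+1,\qquad \ell=\lceil\log(8\mu D^2)\rceil,\qquad S=4\ell+2,\qquad
    \eta=\frac1{32SD^2},\\
    p_v=8n\cdot32^v\quad(0\le v<2S),\qquad
    w=\big\lceil\log(p_{2S-1}^2/\eta^4)\big\rceil,\qquad W=2^w.
  \end{gathered}
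\end{equation}
A seed of size $p_v$ is said to have \emph{level} $v$. We read a message
$m$ as a binary polynomial of degree less than $\mu$. For $m\ne m'$ and a
uniform point $z\in\GF(2^\ell)$,
\begin{equation}\label{eq:coll}
  \Pr\{m(z)=m'(z)\}\le\mu2^{-\ell}\le\frac1{8D^2}.
\end{equation}

Alice first sends her message. The parties then perform $n$ \emph{steps},
each with fresh randomness. A step runs as follows.
\begin{enumerate}
\item There are $S$ consecutive \emph{slots}. In slot $s$ a uniform seed
  $x_s$ is issued (drawn and sent), by Bob if $s$ is odd and by Alice if
  $s$ is even. A party issues slot $s>1$ only after receiving slot $s-1$.
  Together with slot~2, Alice draws and sends a uniform point
  $z\in\GF(2^\ell)$.
\item Each party forms the \emph{label}
  $\beta=(0,z,m(z))\in\{0,1\}^{S/2}$ from its own copies of $m$ and $z$.
  For this party, the seed in slot $s$ has level
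  \begin{equation}\label{eq:level}
    2(S-s)+\beta_{\lceil s/2\rceil}.
  \end{equation}
  As $\beta_1=0$, the first two levels do not depend on $z$. A party that
  receives a seed of another level, or anything else of the wrong form,
  aborts.
\item As soon as a party has all $S$ seeds, it computes the one-bit tag
  $\bigoplus_sG(K,x_s)$. We call this an \emph{evaluation}.
\item In odd steps Alice sends her tag, and Bob compares it with his own.
  In even steps the roles are exchanged. The comparing party continues
  only if the two bits agree, and aborts otherwise.
\end{enumerate}
Bob outputs the message he received if he completes all $n$ steps, and
$\bot$ if he aborts. On an undisturbed channel he always accepts. Since
$S=O(\log(2n\mu))$, both $W$ and the running time are polynomial in $n$
and $\mu$.

The message affects a tag only through the lengths of the seeds. By
\eqref{eq:level}, a later slot has a lower level than an earlier one,
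whatever the labels are. If the labels differ, some seed is too long for
Eve to pass on, and Theorem~\ref{thm:seed} applies. Eve may try to avoid
this by running the parties out of step, and the next lemma shows that
she cannot.

A \emph{transcript} lists all events of an attack in order of time,
including all transmissions and the values of all evaluations. We halt an
attack as soon as Alice has a message $m$, Bob has a message $m'$, and
$m=m'$. No forgery can occur after that.

\begin{lemma}\label{lem:schedule}
  In any transcript, one can choose a linear order $\prec$ of the
  evaluations, and for each evaluation $e$ a \emph{designated} seed,
  issued by the evaluating party in the step of $e$, such that the
  following hold.

  \emph{(a)} The predecessors of $e$ are the evaluations made before its
  designated seed is issued, and possibly one more, called its
  \emph{partner}. The partner belongs to the step that the other party
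  has begun at that moment.

  \emph{(b)} Either $e$ is \emph{regular}: every seed received after that
  moment, in the step of $e$ or of its partner, has a lower level than
  the designated seed. Or $e$ is \emph{colliding}: the designated seed is
  in slot~2, Bob already has $m'$ when it is issued, and the accompanying
  point satisfies $m(z)=m'(z)$.
\end{lemma}
\begin{proof}
  The \emph{window} of an evaluation $e$ of Bob is the time from his
  issuing slot $S-1$ of that step until $e$. Windows are disjoint. Let
  $f_1,\dots,f_q$ be Alice's evaluations in the window of $e$, so that
  $f_1,\dots,f_q,e$ form a block of consecutive evaluations. The order
  $\prec$ will be the order of time, except that when $q\ge1$ we move $e$
  to just before or just after $f_1$.

  For an evaluation of Alice outside all windows, designate slot $S$. If
  $q=0$, designate slot $S-1$ for $e$. These evaluations are regular and
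  have no partner. For $f_i$ with $i\ge2$, designate slot~2. Its partner
  is $e$, whose step lacks only slot $S$, so $f_i$ is regular.

  It remains to treat $e$ and $f_1$ when $q\ge1$. In their two steps, let
  $I_s$ be the time at which slot $s$ is issued by one party, and $J_s$
  the time at which the other party receives a seed for slot $s$. We have
  $I_{S-1}<I_S<J_S$, so neither evaluation is made before any $I_s$. We
  select a slot $s$ as follows.

  \emph{Case 1: $J_s<I_s$ for some $s$.} Select this $s$. All seeds
  received in the two steps after $I_s$ are in later slots, and so have
  lower levels.

  \emph{Case 2: $I_s<J_s$ for all $s$, and the labels differ.} Then
  $I_1<J_1<I_2<J_2<\dotsb$. The labels differ in some position $i\ge2$.
  Select the slot $s\in\{2i-1,2i\}$ that is issued by the party with
  $\beta_i=1$. The issued seed has level $2(S-s)+1$. The seeds received
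  after $I_s$ are the one in slot $s$, of level $2(S-s)$, and those in
  later slots. Again all have lower levels.

  \emph{Case 3: $I_s<J_s$ for all $s$, and the labels agree.} Select
  $s=2$. Bob has $m'$ at time $I_2$ because $I_1<I_2$, and equality of
  the labels gives $m(z)=m'(z)$.

  In every case both parties have begun their steps at time $I_s$. The
  evaluations made before $I_s$ are thus exactly those before the block.
  Designate the selected seed for that one of $e,f_1$ whose party issued
  it, and put this evaluation second of the two. Its partner is the other
  one, and it is regular in Cases 1 and~2 and colliding in Case~3. For
  the evaluation that is put first, designate the last seed its party
  issues in the step. It has no partner and is regular.\qed
\end{proof}

We will compare an attack with its \emph{key-free version}, in which Eve
uses the same strategy but every evaluation returns a fresh uniform bit.
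In that version the parties soon abort.

\begin{lemma}\label{lem:free}
  In the key-free version, start from any partial transcript and any
  state of Eve, and fix all future seeds and points of Alice and Bob. The
  probability of at least $d$ further evaluations is at most
  $\theta_d=(d+1)2^{-d/2}$.
\end{lemma}
\begin{proof}
  For $d\le2$ we have $\theta_d\ge1$, so let $d\ge3$. Consider the
  comparisons in which the comparing party uses one of the further
  evaluations. Its bit is uniform and has no effect before the
  comparison, so the outcomes are independent fair coins. A party that
  makes $d'$ further evaluations has passed at least $(d'-2)/2$ of these
  comparisons before the last of them. By the time of the $d$th
  evaluation, at least $q=\lceil d/2\rceil-2$ comparisons have therefore
  been passed. At most one has failed, since two failures stop both
  parties. So at most one of the first $q+1$ coins is a failure, where we
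  append a coin if necessary. This has probability
  $(q+2)2^{-q-1}\le\theta_d$.\qed
\end{proof}

We can now bound Eve's probability of success.

\begin{theorem}\label{thm:upper}
  \emph{(Upper bound for forgery probability with partially known key.)}
  For every key state $\rho$,
  \begin{equation}
    \Pf(\GRA,\rho)\le\Gamma\kappa(\rho),\qquad\text{where }
    \Gamma=21S(n+2)^4W^2=(2n\mu)^{O(1)}.
  \end{equation}
\end{theorem}
\begin{proof}
  Fix an attack. Its probability of forgery has the form
  $f(\rho)=\sum_k\Tr V_k\rho_k$ with $0\le V_k\le I$. By
  Theorem~\ref{thm:scales}, it suffices to prove
  \begin{equation}\label{eq:goal}
    f(\rho)\le7SD^2W^2\sqrt{\alpha\gamma}
  \end{equation}
  for every family $\rho$ of type $(\alpha,\gamma)$ with $\alpha>0$.
  Probabilities are extended to such families by linearity. Let $Q$ be
  the dominating operator, and let $R_N$ be the probability that at least
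  $N$ evaluations are made. A forgery requires $n$ evaluations by Bob, so
  $f(\rho)\le R_N$ for $0\le N\le n$. We derive a recursion for $R_N$.

  For a partial transcript $\pi$, let $\Lambda_\pi$ be the completely
  positive map that takes Eve's initial state to her unnormalized state
  after $\pi$ in the key-free version. It does not depend on the key. For
  an evaluation $e$ in $\pi$, let $\chi_e=\chi_e(k,\pi)$ be $1$ if the
  recorded bit is the correct tag under the key $k$, and $-1$ otherwise.
  In the real attack, Eve's unnormalized state for $k$ and $\pi$ is
  \begin{equation}\label{eq:real}
    \rho^\pi_k=\prod_{e\in\pi}(1+\chi_e)\,\Lambda_\pi(\rho_k).
  \end{equation}
  Let $\omega$ run over the transcripts that end with their $N$th
  evaluation, and fix the choices of Lemma~\ref{lem:schedule} for each of
  them. Expanding the product along $\prec$ gives
  \begin{equation}\label{eq:expand}
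    R_N=\sum_{\omega,k}\Big(1+\sum_{e\in\omega}\chi_e
    \prod_{e'\prec e}(1+\chi_{e'})\Big)\Tr\Lambda_\omega(\rho_k).
  \end{equation}
  By Lemma~\ref{lem:free}, the term $1$ contributes at most
  $\theta_N\alpha$.

  We group the other terms $(\omega,e)$ by the part $\pi$ of $\omega$
  that precedes the designated seed of $e$. For $j<N$, let $\mP_{j,s}$ be
  the set of partial transcripts that contain exactly $j$ evaluations and
  end just as slot $s$ is about to be issued. A slot is not issued twice
  without an evaluation in between, so the members of $\mP_{j,s}$ are
  mutually exclusive. For $\pi\in\mP_{j,s}$, \eqref{eq:real} gives
  $\rho_k^\pi\le2^j\Lambda_\pi(Q)$. By Lemma~\ref{lem:free}, the families
  $\rho^\pi$ thus have types $(\alpha_\pi,\gamma_\pi)$ with
  \begin{equation}\label{eq:types}
    \sum_{\pi\in\mP_{j,s}}\alpha_\pi\le R_j,\qquad
    \sum_{\pi\in\mP_{j,s}}\gamma_\pi\le2^j\theta_j\gamma.
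  \end{equation}
  By Lemma~\ref{lem:schedule}(a), the factor of a term $(\omega,e)$ in
  \eqref{eq:expand} is the product in \eqref{eq:real} for $\pi$, times a
  \emph{remaining factor}. This is $\chi_e(1+\chi_{e'})$ if $e$ has a
  partner $e'$, and $\chi_e$ otherwise.

  \emph{Regular terms.} Fix $\pi\in\mP_{j,s}$. It determines the level
  $v$ of the seed $x$ that is about to be issued. Draw in advance all
  other future randomness of the parties apart from the evaluations,
  namely a point for each step and a seed for each step and level, and
  condition on it. For a continuation $\omega$ in which $x$ is designated
  for a regular evaluation $e$, let $u$ record
  \begin{itemize}
  \item whether $e$ has a partner, and the bits returned by $e$ and by
    the partner;
  \item the seeds received after $\pi$ in the steps of $e$ and its
    partner, and the point received by Bob after $\pi$ in these steps, if
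    any.
  \end{itemize}
  Alice receives only odd slots and Bob only even ones. The recorded
  seeds therefore have distinct levels, and by regularity these are below
  $v$. With one field for each level, and unused fields set to zero, $u$
  is a string of
  \[
    3+\ell+\sum_{v'<v}(n+p_{v'})w\le\frac{p_vw}8+\frac{2p_vw}{31}
    \le\frac{p_vw}4
  \]
  bits, where we used $3+\ell\le w$. So $u$ takes at most $W^{p_v/4}$
  values.

  Together with $\pi$ and the fixed randomness, $u$ determines the labels
  in the steps of $e$ and its partner, all their seeds other than $x$,
  and the recorded bits. Since a tag is a sum modulo two, the remaining
  factor equals $2(-1)^{G(k,x)}\varphi(k,u)$, where $|\varphi|\le1$ and
  the function $\varphi$ does not depend on $x$.

  Let $B^x_u$ be the measurement operator, on Eve's system after $\pi$,
  of the following event in the key-free version given $x$: the run
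  reaches $N$ evaluations, $x$ is designated for a regular evaluation,
  and the record is $u$. Lemma~\ref{lem:free} holds for every state of
  Eve, so $\sum_uB^x_u\le\theta_{N-j}I$. By Theorem~\ref{thm:seed}, the
  regular terms belonging to $\pi$ contribute
  \begin{equation}\label{eq:regular}
    2\,\Ex_x\sum_{k,u}(-1)^{G(k,x)}\varphi(k,u)\Tr B^x_u\rho^\pi_k
    \le2\theta_{N-j}\big(4\eta\alpha_\pi+W^2\gamma_\pi\big).
  \end{equation}
  The bound persists when we average over the fixed randomness.

  \emph{Colliding terms.} These occur only if $s=2$ and $\pi$ contains
  both messages, which then differ. The point $z$ is drawn after $\pi$,
  and the remaining factor is at most $2$. By \eqref{eq:coll} and
  Lemma~\ref{lem:free}, the contribution is at most
  $\theta_{N-j}\alpha_\pi/(4D^2)$.

  We sum over $\pi$, $s$ and $j$, using \eqref{eq:types} and
  $8S\eta=1/(4D^2)$, and obtain
  \[
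    R_N\le\theta_N\alpha+\sum_{j<N}\theta_{N-j}
    \Big(\frac{R_j}{2D^2}+2SW^22^j\theta_j\gamma\Big).
  \]
  Put $r_j=2^{j/2}R_j$. Since $\theta_d\le D2^{-d/2}$ for $d\le n$,
  \[
    r_N\le\big(D\alpha+2SD^2W^22^N\gamma\big)+\frac1{2D}\sum_{j<N}r_j.
  \]
  The expression in parentheses increases with $N$, and $N<D$. By
  induction, $r_N$ is at most twice this expression, that is,
  \begin{equation}\label{eq:RN}
    R_N\le2D\,2^{-N/2}\alpha+4SD^2W^2\,2^{N/2}\gamma,\qquad0\le N\le n.
  \end{equation}
  If $\gamma>\alpha$, then \eqref{eq:goal} follows from
  $f(\rho)\le\alpha$. Otherwise $N=\lfloor\log(\alpha/\gamma)\rfloor$
  lies between $0$ and $n$, and \eqref{eq:RN} gives
  $f(\rho)\le(2\sqrt2D+4SD^2W^2)\sqrt{\alpha\gamma}$. This implies
  \eqref{eq:goal}.\qed
\end{proof}

For the key in example \eqref{eq:example}, the forgery probability thus
drops from $\epsilon+\epsilon'$ to at most $2\Gamma2^{-n/4}$. The number
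$N$ is chosen only in the proof, which is why Alice and Bob need no
estimate of Eve's knowledge. One might expect that a complete description
of the key state would let them do much better. The next theorem shows
that it would gain them at most the factor $\Gamma$.

\begin{theorem}\label{thm:lower}
  \emph{(Lower bound for forgery probability with partially known key.)}
  For every key state $\rho$ and every scheme $\Pi$ as in
  Definition~\ref{def:scheme},
  \begin{equation}
    \Pf(\Pi,\rho)\ge\kappa(\rho).
  \end{equation}
\end{theorem}
\begin{proof}
  Fix messages $m\ne m'$. In this proof, $\omega$ is a complete
  conversation of $\Pi$ and $\pi$ is a prefix of one. Let $a_k(\omega)$
  be the product of the conditional probabilities of Alice's moves in
  $\omega$, given the earlier moves, the key $k$ and the input $m$. Let
  $b_k(\omega)$ be the corresponding product for Bob, times the
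  probability that he then outputs $m$. Undisturbed transmissions are
  accepted, so $\sum_\omega a_k(\omega)b_k(\omega)=1$ whenever
  $\rho_k\ne0$.

  We consider two attacks. In the first, Eve gives Alice $m'$, ignores
  her, and plays Alice's part towards Bob. Let $P_1$ be the largest
  probability that Bob outputs $m$. In the second, Eve gives Alice $m$,
  plays Bob's part towards her, and then guesses the key. Let $P_2$ be
  the largest probability of a correct guess. With a correct guess she
  can authenticate $m'$ to Bob, so $\Pf(\Pi,\rho)\ge(P_1+P_2)/2$.

  In either attack, Eve's strategies are exactly the families of
  operators $M(\pi)\ge0$ on $E$ with $M(\emptyset)=I$,
  $\sum_xM(\pi x)=M(\pi)$ when she moves, and $M(\pi x)=M(\pi)$ when the
  honest party moves. Indeed, such a family is realized by the Kraus
  operators $M(\pi x)^{1/2}M(\pi)^{-1/2}$, with inverses taken on the
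  support. The guess counts as a last move. Thus $P_1$ and $P_2$ are the
  values of semidefinite programs with the objectives
  \[
    \sum_{\omega,k}b_k(\omega)\Tr M(\omega)\rho_k\qquad\text{and}\qquad
    \sum_{\omega,k}a_k(\omega)\Tr M(\omega k)\rho_k.
  \]
  Uniformly random play is strictly feasible, so strong duality holds.
  For $i=1,2$ it gives operators $Z_i(\pi)\ge0$ with
  $\Tr Z_i(\emptyset)=P_i$ and
  \begin{align*}
    Z_i(\pi)&\ge Z_i(\pi x)\text{ for all }x
      &&\text{if Eve moves at $\pi$ in attack $i$},\\
    Z_i(\pi)&\ge\textstyle\sum_xZ_i(\pi x)
      &&\text{if the honest party moves at $\pi$ in attack $i$},\\
    Z_1(\omega)&\ge\textstyle\sum_kb_k(\omega)\rho_k,
      &&Z_2(\omega)\ge a_k(\omega)\rho_k\text{ for all }k.
  \end{align*}
  Add an arbitrarily small positive multiple of $I$ to $Z_1(\emptyset)$.
  This preserves the inequalities and makes
  $T=Z_1(\emptyset)+Z_2(\emptyset)$ invertible.

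  The form $(X,Y)=\Tr XT^{-1/2}YT^{-1/2}$ is an inner product on
  Hermitian operators, and it is nonnegative when $X,Y\ge0$. At every
  proper prefix $\pi$, Eve moves in one attack and the honest party moves
  in the other. Therefore
  $(Z_1(\pi),Z_2(\pi))\ge\sum_x(Z_1(\pi x),Z_2(\pi x))$, and by iteration
  \[
    \big(Z_1(\emptyset),Z_2(\emptyset)\big)
    \ge\sum_{\omega,k}b_k(\omega)\big(\rho_k,Z_2(\omega)\big)
    \ge\sum_{\omega,k}a_k(\omega)b_k(\omega)(\rho_k,\rho_k)
    =\sum_k(\rho_k,\rho_k).
  \]
  The left-hand side is at most $\frac14(T,T)=\frac14\Tr T$. With
  $\sigma=T/\Tr T$ we find
  \[
    \kappa(\rho)^2\le c(\sigma)^2=\Tr T\cdot\sum_k(\rho_k,\rho_k)
    \le\tfrac14(\Tr T)^2.
  \]
  Since $\Tr T$ is arbitrarily close to $P_1+P_2$, the theorem
  follows.\qed
\end{proof}

This bound can be reached. The WCA scheme in the example, used with a
perfect key, has forgery probability $2^{-n/2}=\kappa$.

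\section{Indistinguishability from Ideal Authentication}\label{sec:uc}

We now express the two bounds in the UC setting of \cite{AL}, extended
with side information. The ideal functionality $\mF$ is an authentic
channel. It shows Alice's message to the adversary, and delivers to Bob
either that message or $\bot$, as the adversary decides. The environment
$\mZ$ chooses Alice's input, sees Bob's output, and controls the channel
through a dummy adversary, which is no loss of generality
\cite{Canetti}.

A key source prepares $\rho$ and gives the system $E$ to $\mZ$. In the
real case the key goes to Alice and Bob, who use it for this one
authentication. In the ideal case it goes, as in \cite{AL}, to a
simulator $\mS$ placed between $\mF$ and $\mZ$. The \emph{advantage} of
$\mZ$ is the absolute difference between its probabilities of outputting
$1$ in the two cases. A scheme is \emph{$\delta$-UC-secure} if some
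simulator limits the advantage of every environment to $\delta$. Our main
theorem is the following.

\begin{theorem}\label{thm:main}
  \emph{(Indistinguishability)} Let $\rho$ be an $\epsilon'$-perfect key
  state, with any $\epsilon'\in[0,1]$, and let $\Gamma$ be as in
  Theorem~\ref{thm:upper}.

  \emph{(a)} For GRA there is a simulator, independent of $\rho$, such
  that every environment has advantage at most
  \begin{equation}
    \min\big\{\Gamma\,2^{-H_2(K|E)/2},\ \Gamma\,2^{-n/2}+\epsilon'\big\}.
  \end{equation}

  \emph{(b)} For every scheme as in Definition~\ref{def:scheme} and every
  simulator, both possibly depending on $\rho$, some environment has
  advantage at least $2^{-H_2(K|E)/2}$.
\end{theorem}
\begin{proof}
  (a) The simulator uses the key to run copies of Alice and Bob, and lets
  $\mZ$ control the channel between them. It starts the copy of Alice
  when $\mF$ shows it her message. If the copy of Bob outputs a message
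  that $\mF$ has shown, $\mS$ lets $\mF$ deliver it. If the copy produces
  any other output, $\mS$ has $\bot$ delivered.

  The two cases are identical unless a forgery occurs. The final states
  of $\mZ$ can therefore be written $\zeta+\zeta_1$ and $\zeta+\zeta_2$,
  where $\zeta_1,\zeta_2\ge0$ both have trace equal to the probability of
  a forgery. The advantage is thus at most $\Pf(\GRA,\rho)$, and
  Theorem~\ref{thm:upper} gives the first bound.

  For the second bound, recall that an attack succeeds with probability
  $\sum_k\Tr V_k\rho_k$, where $0\le V_k\le I$. This changes by at most
  $\epsilon'$ when $\rho_k$ is replaced by $2^{-n}\rho_E$. For that
  perfect key, Theorem~\ref{thm:upper} bounds it by $\Gamma2^{-n/2}$.

  (b) The environment runs the better of the two attacks in
  Theorem~\ref{thm:lower}, and outputs $1$ if Bob outputs a message that
  was not given to Alice. This has probability at least $\kappa(\rho)$ in
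  the real case, and is impossible with $\mF$.\qed
\end{proof}

The entropy needed for a given level of security can now be read off.

\begin{corollary}
  \emph{(UC security)} Let $0<\delta<1$. If some scheme as in
  Definition~\ref{def:scheme} is $\delta$-UC-secure with the key state
  $\rho$, then $H_2(K|E)\ge2\log(1/\delta)$, and GRA is
  $\Gamma\delta$-UC-secure with $\rho$. Conversely, GRA is
  $\delta$-UC-secure whenever
  \[
    H_2(K|E)\ge2\log(1/\delta)+2\log\Gamma,
  \]
  where $2\log\Gamma=O(\log(2n\mu))$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

We have studied how well one message can be authenticated with a
partially known key, by schemes that use classical communication and
always accept undisturbed transmissions. The smallest possible error lies
between $\kappa$ and $\Gamma\kappa$, where $\kappa=2^{-H_2(K|E)/2}$ and
$\Gamma$ is polynomially bounded in the lengths of the key and the
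message. This holds for each key state separately, with classical or
quantum side information, and one explicit interactive scheme meets the
upper bound for all of them.

The scheme keeps the guarantee $\epsilon+\epsilon'$ of Abidin and
Larsson. For a given $\epsilon$ it needs at most $\lceil2\log\Gamma\rceil$
more key bits than any other scheme, by Theorem~\ref{thm:lower} for a
perfect key. Unlike WCA, it also remains secure whenever enough collision
entropy is left, even if $\epsilon'$ is close to one.

The degree of $\Gamma$ comes mainly from the geometric growth of the
seeds, and it is too large for the key lengths used in practice. We do
not know whether $\Gamma$ can be made a constant, or how few rounds
suffice for a scheme that is this close to optimal for every key state.

\end{document}
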